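# Trapping and annealing in social learning under graph constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Avrachenkov, Borkar, Moharir and Shah states that their annealed model of reinforced choice on a graph concentrates almost surely on the best nodes. We show that this is false unless all rewards are equal: every node captures the process with positive probability. We then prove the same conclusion, under the same hypotheses on the graph, noise and schedules, for a choice rule with two exponents changed. The proofs count edge crossings and use no stochastic approximation theory.

## I. Introduction

When agents favor what earlier agents have chosen, an accident at the start can lock a population into an inferior option. Avrachenkov, Borkar, Moharir and Shah [1] study this effect when successive choices must be neighbors in a graph. An option with estimated reward $\hat\mu_j$ and relative frequency $x_j$ gets weight $(\hat\mu_jx_j)^\alpha$, and a vanishing amount of uniform exploration is added. Their main result, Theorem 4.2 of [1], asserts that raising $\alpha$ slowly to infinity makes the total frequency of the best options tend to one a.s.

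**That theorem is false, so no proof of it at full strength can be given.** The exponent amplifies popularity as much as reward. Take two options with rewards $2$ and $1$, and let $\alpha\ge2$. If the better option has frequency $1/10$, the weights select it with probability below $1/20$, and raising $\alpha$ makes this worse. We prove the following instead.

1. On every admissible graph and for every admissible schedule, each node has limiting frequency one with positive probability (Theorem 3.3).
2. With weights $\hat\mu_j^{\log\alpha}x_j^\beta$, where $0\le\beta\le1/2$, the conclusion of [1] holds with no additional hypothesis (Theorem 4.3). The bound $1/2$ is sharp (Proposition 4.4).
3. On the complete graph the original weights succeed if $\alpha$ tends to $1$ from below (Theorem 5.1).

We compare these results with earlier work. That superlinear reinforcement can select an inferior option is classical for urns, by Rubin's construction in [2]; see [3] for unequal fitnesses and [4] for reinforced walks. Lemma 3.3 of [1] is a statement of this kind for fixed $\alpha$. Our point is that the traps survive both annealing and exploration. We know of no earlier correction of [1].

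On the positive side, the closest work is by Benaïm and Raimond [5]. They treat occupation measures of simulated annealing and of annealed exponential reinforcement, using spectral gap estimates and differential inclusions. Shah [6] studies simulated annealing with empirical means and vanishing exploration, which is close in spirit to our case $\beta=0$.

We borrow several standard devices. Freezing a reinforced walk over blocks of time goes back to Pemantle [7]. Sums of reciprocal weights and comparisons with modified walks are familiar in that subject [8], [9]. Step 3 of Lemma 4.1 is a pathwise form of the balance of flow across a cut [10]. The reversible measure used there is the one computed in [1]. No result of [1] is assumed.

Section II gives the model. Section III disproves the original statement, Section IV proves the corrected one, and Section V treats the complete graph. Three appendices contain routine estimates, the sharpness proof and an explicit counterexample.

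**Notation:** Constants in $O,\Omega,\Theta$ may depend on the sample path, but not on time. We write $f\sim g$ for $f/g\to1$.

| Key notation | |
|---|---|
| $\mu_i,\ \hat\mu_i(n)$ | Reward of $i$ and its empirical estimate |
| $\mu^*,\ D$ | $\max_i\mu_i$ and $\{i:\mu_i=\mu^*\}$ |
| $S_i(n),\ x_i(n)$ | Number and fraction of choices of $i$ |
| $x_D,\ \pi_D,\ V_D$ | Sums of the components indexed by $D$ |
| $\mathcal N(i),\ d(i,j)$ | Neighborhood and graph distance |
| $\varepsilon(n),\ T(n)=1/\alpha(n)$ | Exploration probability and temperature |

## II. Problem formulation

**Model:** There are $m>1$ objects with rewards $\mu_i>0$. The choice at time $n$ is $\xi(n)$, with $\xi(0)$ arbitrary. Put $S_i(n)=\sum_{k=1}^n\mathbb I\{\xi(k)=i\}$ and $x_i(n)=S_i(n)/n$, with $x_i(0)=1/m$.

Choosing $i$ at time $n$ reveals $\mu_i+\zeta_i(n)$. The average of these observations up to time $n$ is $\hat\mu_i(n)$, taken to be $0$ if there are none. Let $\mathcal F_n=\sigma(\xi(k),\zeta(k):k\le n)$. The noise vectors are i.i.d. with mean zero and finite variance, and $\zeta(n)$ is independent of $(\mathcal F_{n-1},\xi(n))$.

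**Graphical Constraints:** The objects form the node set $\mathcal V$ of a graph.

**(A1)** *The graph is connected and undirected, and $i\in\mathcal N(i)$ for every $i$.*

**Selection Policy:** A *policy* assigns to each history up to time $n$ a probability vector $q_n$ on $\mathcal N(\xi(n))$. The next choice has law
$$
\mathbb P(\xi(n+1)=j\mid\mathcal F_n)=(1-\varepsilon(n))q_n(j)+\frac{\varepsilon(n)}{|\mathcal N(\xi(n))|},\qquad j\in\mathcal N(\xi(n)).\tag{1}
$$
The policy has *weights* $w_j(n)$ if $q_n(j)$ is proportional to $w_j(n)$ on $\mathcal N(\xi(n))$. The weights of [1] are
$$
w_j(n)=\big(\hat\mu_j(n)\,x_j(n)\big)^{\alpha(n)},\tag{2}
$$
and the corrected weights are
$$
w_j(n)=\hat\mu_j(n)^{\log\alpha(n)}\,x_j(n)^\beta.\tag{3}
$$
These may fail to define a probability vector, for instance when an estimate is negative. Any convention may then be used. By Lemma 2.2 below, this happens only finitely often.

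The schedules are $\varepsilon(n+1)=(1-c(n))\varepsilon(n)$ and $T(n+1)=(1-b(n))T(n)$. Here $\varepsilon(0)\in(0,1]$, $T(0)>0$, and $b(n),c(n)\in(0,1)$ satisfy
$$
\sum_nb(n)=\infty,\qquad b(n)=o(c(n)),\qquad nc(n)\to0.\tag{4}
$$
In [1] there are further conditions on the schedules, and a hyperbolicity assumption (A2). Our results hold with or without them. Appendix III gives an instance satisfying them all.

As checked in Appendix I, for $u\in\{\varepsilon,T\}$ and fixed $r>0$,
$$
\begin{gathered}
u(n)\downarrow0,\qquad u(n)=n^{-o(1)},\qquad \sum_{k<n}u(k)^r\sim n\,u(n)^r,\\
T(2n)\sim T(n),\qquad \varepsilon(n)=o(T(n)^r).
\end{gathered}\tag{5}
$$

We use Lévy's conditional Borel–Cantelli lemma and strong law in the following form [11], [12].

**Lemma 2.1.** *Let $Y_k\in[0,1]$ be $\mathcal F_k$-measurable. Almost surely, $\sum_{k\le n}Y_k$ and $\sum_{k\le n}\mathbb E[Y_k\mid\mathcal F_{k-1}]$ either both converge, or both diverge with ratio tending to one. In particular,*
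$$
1+\sum_{k\le n}Y_k=\Theta\Big(1+\sum_{k\le n}\mathbb E[Y_k\mid\mathcal F_{k-1}]\Big)\quad\text{a.s.}
$$

Exploration alone gives the next estimates, also proved in Appendix I.

**Lemma 2.2.** *Under any policy, a.s., for all $i,j$,*
$$
x_j(n)=\Omega\big(\varepsilon(n)^{d(i,j)}x_i(n)\big),\qquad x_j(n)\ge n^{-o(1)},\qquad \hat\mu_j(n)-\mu_j=O(n^{-1/4}).
$$

## III. Convergence analysis

This section concerns the original weights (2). We force the walk towards a node $v$ and show that the forcing eventually becomes unnecessary. The first lemma transfers the conclusion to the unforced walk.

**Lemma 3.1.** *Let $\mathbb P,\mathbb Q$ be the laws of $(\xi,\zeta)$ under policies $q,q'$, with the same initial law. Suppose that $\mathbb Q$-a.s., $q_n=q_n'$ for all large $n$. Then $\mathbb Q(A)=1$ implies $\mathbb P(A)>0$.*

*Proof:* Choose $N$ so that $E=\{q_k=q'_k\ \forall k\ge N\}$ has $\mathbb Q(E)>0$. For $n>N$, let $E_n=\{q_k=q_k',\ N\le k<n\}$.

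On $\mathcal F_n$, the density $d\mathbb P/d\mathbb Q$ is the product over $k<n$ of the ratios of the probabilities (1) of the step taken. The $k$th ratio is at least $\varepsilon(k)/m$, and it equals $1$ when $q_k=q_k'$. Thus, with $\delta=\prod_{k<N}(\varepsilon(k)/m)>0$,
$$
\mathbb P(A\cap E_n)\ge\delta\,\mathbb Q(A\cap E_n),\qquad A\in\mathcal F_n.
$$
Letting $n\to\infty$ gives $\mathbb P(A\cap E)\ge\delta\,\mathbb Q(A\cap E)$ for $A\in\bigcup_l\mathcal F_l$. The monotone class theorem extends this to all events. ∎

Say that $q_n$ *points to $v$* if both of the following hold:

- it gives mass at most $\varepsilon(n)$ to the nodes farther from $v$ than $\xi(n)$;
- unless $\xi(n)=v$, it gives mass at least $1/2$ to the nodes closer to $v$ than $\xi(n)$.

**Lemma 3.2.** *If $q_n$ points to $v$ for every $n$, then a.s.*
$$
x_j(n)=\Theta\big(\varepsilon(n)^{d(v,j)}\big)\quad\forall j.\tag{6}
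$$
*In particular, $x_v(n)\to1$.*

*Proof:* Put $d_k=d(v,\xi(k))$ and $W_{r,s}(n)=1+\sum_{k<n}\varepsilon(k)^s\,\mathbb I\{d_k=r\}$. For $r\ge1$ and $s\ge0$,
$$
\begin{aligned}
W_{r,s}(n)&=O\Big(1+\sum_{k<n}\varepsilon(k)^s\,\mathbb I\{d_k=r,\ d_{k+1}=r-1\}\Big)\\
&=O\Big(1+\sum_{k<n}\varepsilon(k)^s\,\mathbb I\{d_k=r-1,\ d_{k+1}=r\}\Big)\\
&=O\big(W_{r-1,s+1}(n)\big).
\end{aligned}
$$
The first line follows from Lemma 2.1, since an inward step has conditional probability at least $(1-\varepsilon(k))/2$. The second holds because the two kinds of crossing alternate and $\varepsilon$ decreases. The third is Lemma 2.1 again, since an outward step has conditional probability at most $2\varepsilon(k)$.

For $d(v,j)=r\ge1$, iterating and using (5) gives
$$
S_j(n)\le W_{r,0}(n)=O(W_{0,r}(n))=O(n\,\varepsilon(n)^r).
$$
Hence $x_v(n)\to1$. Lemma 2.2 with $i=v$ gives the lower bounds. ∎

**Theorem 3.3.** *Under the weights (2), $\mathbb P(x_v(n)\to1)>0$ for every $v\in\mathcal V$.*

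*Proof:* Let $q'_n=q_n$ whenever $q_n$ points to $v$. Otherwise let $q_n'$ be the unit mass at a node of $\mathcal N(\xi(n))$ nearest to $v$. Then $q_n'$ always points to $v$. So, under its law $\mathbb Q$, a.s. (6) holds and $\hat\mu(n)\to\mu$.

On such a path there is a constant $C$ such that, for large $n$ and $d(v,l)>d(v,j)$,
$$
\frac{w_l(n)}{w_j(n)}\le\big(C\varepsilon(n)\big)^{\alpha(n)}=o(\varepsilon(n)).
$$
Thus $q_n$ gives mass $1-o(\varepsilon(n))$ to the nodes of $\mathcal N(\xi(n))$ nearest to $v$. For large $n$ it therefore points to $v$ and equals $q_n'$. Apply Lemma 3.1. ∎

**Corollary 3.4.** *Under the weights (2), the assertion $x_D(n)\to1$ a.s. of Theorem 4.2 in [1] holds if and only if all rewards are equal.*

Indeed, for $v\notin D$ the theorem gives $\mathbb P(x_D(n)\to0)>0$, which also rules out convergence in probability. The only property of $\alpha$ used above is $\liminf\alpha(n)>1$, so slower cooling does not restore the claim. The trapping probability may be small, so there is no conflict with the successful simulations in [1].

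The gap in [1] is in the passage to the limit in its fixed point equation (17). Every corner $e_v$ of the simplex solves that equation, for every $\alpha$. The maximization obtained in the limit involves only nodes in the support of the limit point. At $e_v$ it therefore compares $\mu_v$ with no other reward, and does not imply $v\in D$.

## IV. 'Annealed' dynamics

We turn to the weights (3), in which only the reward is annealed.

Split time into blocks $B_k=\{k^2,\dots,(k+1)^2-1\}$ of length $L_k=2k+1$, and put $V_i(k)=S_i((k+1)^2)-S_i(k^2)$. Call an eventually positive sequence $u$ *steady* if $u(n)/u(k^2)\to1$ uniformly in $n\in B_k$. By (5), $T$ is steady. So is each $x_j$, a.s., because $S_j(k^2)\ge k^{2-o(1)}$ by Lemma 2.2.

For adapted $Y_n\in[0,1]$ we have
$$
\sum_{n\in B_k}\big(Y_{n+1}-\mathbb E[Y_{n+1}\mid\mathcal F_n]\big)=O(k^{2/3})\quad\text{a.s.}\tag{7}
$$
Indeed, by the Azuma–Hoeffding inequality, the sum exceeds $k^{2/3}$ in modulus with probability at most $2\exp(-k^{4/3}/(2L_k))$, which is summable.

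**Lemma 4.1.** *Suppose that a.s. the weights of a policy are steady and satisfy*
$$
w_j(n)=O(1),\qquad w_j(n)=\Omega\big(T(n)^Cx_j(n)^\beta\big)\quad\forall j,
$$
*for constants $C\ge0$ and $0\le\beta<1$. Define*
$$
\pi_i(n)=\frac{w_i(n)}{Z(n)}\sum_{j\in\mathcal N(i)}w_j(n),
$$
*where $Z(n)$ makes $\pi(n)$ a probability vector. Then a.s. $V_i(k)\sim L_k\,\pi_i(k^2)$ for every $i$.*

*Proof:* Let $p_{ij}=\mathbb I\{j\in\mathcal N(i)\}\,w_j/\sum_{l\in\mathcal N(i)}w_l$, so that $\pi_ip_{ij}=\pi_jp_{ji}$.

*Step 1: exploration is negligible.* Fix neighbors $i,j$ and put $Y_t=\mathbb I\{\xi(t)=j\}(1+S_j(t-1))^{-\beta}$. Then
$$
\sum_{t=1}^nY_t=\sum_{s=1}^{S_j(n)}s^{-\beta}=O\big(S_j(n)^{1-\beta}\big).
$$
For large $t$ with $\xi(t)=i$, we have $\mathbb E[Y_{t+1}\mid\mathcal F_t]=\Omega(T(t)^Ct^{-\beta})$. This bound decreases in $t$, and $S_i(n)\to\infty$. Lemma 2.1 therefore gives $S_j(n)^{1-\beta}=\Omega(T(n)^Cn^{-\beta}S_i(n))$, that is,
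$$
x_j(n)^{1-\beta}=\Omega\big(T(n)^Cx_i(n)\big).
$$
Iterate along a shortest path from a node of frequency at least $1/m$. This gives $\min_jx_j(n)=\Omega(T(n)^K)$ for a constant $K$. Hence $p_{ij}(n)=\Omega(T(n)^{C+K\beta})$ for neighbors $i,j$, and (5) gives
$$
\varepsilon(n)=o(p_{ij}(n)),\qquad p_{ij}(n)\ge n^{-o(1)}.\tag{8}
$$

*Step 2: counting steps.* From now on $p$ and $\pi$ are evaluated at time $k^2$. Let $R_{ij}$ count the $n\in B_k$ with $\xi(n)=i$ and $\xi(n+1)=j$. The number of $n\in B_k$ with $\xi(n)=i$ is within one of $V_i$. By (7), (8) and steadiness, neighbors $i,j$ satisfy
$$
R_{ij}=(1+o(1))V_ip_{ij}+O(k^{2/3}).
$$
Thus $V_i\ge k^{1-o(1)}$ implies $V_j\ge R_{ij}\ge k^{1-o(1)}$. Some node has $V_i\ge L_k/m$, so by connectedness these bounds hold at all nodes and edges. The error term is then negligible. With $g_i=V_i/\pi_i$, we obtain
$$
R_{ij}\sim g_i\,\pi_ip_{ij}.
$$

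*Step 3: balancing cuts.* For each $k$, label the nodes so that $g_1\ge\dots\ge g_m$. For $1\le r<m$ let
$$
\Gamma_r=\sum_{i\le r<j}\pi_ip_{ij}=\sum_{i\le r<j}\pi_jp_{ji}>0.
$$
The numbers of exits from and entries into $\{1,\dots,r\}$ during the block differ by at most one, and both tend to infinity. Therefore
$$
(1-o(1))\,g_r\Gamma_r\le\sum_{i\le r<j}R_{ij}\sim\sum_{i\le r<j}R_{ji}\le(1+o(1))\,g_{r+1}\Gamma_r.
$$
It follows that $g_1\sim g_m$. Since $\sum_i\pi_ig_i=L_k$, every $g_i\sim L_k$. ∎

**Lemma 4.2.** *Put $y_k=x_D(k^2)$. Suppose that on some sample path $y_k>0$ for large $k$ and, for some $\rho\in[0,1)$,*
$$
\frac{V_D(k)}{L_k}\ge\frac{y_k}{y_k+\rho(1-y_k)+o(1)}.\tag{9}
$$
*Then $x_D(n)\to1$ on that path.*

*Proof:* With $\gamma_k=L_k/(k+1)^2\sim2/k$,
$$
y_{k+1}=y_k+\gamma_k\big(V_D(k)/L_k-y_k\big).
$$
Fix $\delta\in(0,1)$ and put $\kappa=(1-\rho)\delta$. If $y_k\le1-\delta$, the denominator in (9) is at most $1-\kappa+o(1)$. For large $k$ this gives $y_{k+1}\ge(1+\kappa\gamma_k)y_k$.

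Since $\sum\gamma_k=\infty$, the sequence exceeds $1-\delta$ infinitely often. Eventually it can decrease only from above $1-\delta$, and then by at most $\gamma_k\to0$. Hence $\liminf y_k\ge1-\delta$. Finally, $x_D(n)-y_k=O(1/k)$ on $B_k$. ∎

We can now prove the corrected form of the main theorem of [1].

**Theorem 4.3.** *Assume (A1) and (4). Under the weights (3) with $0\le\beta\le1/2$,*
$$
\sum_{i\in D}x_i(n)\to1\quad\text{a.s.}
$$

*Proof:* Divide all weights by $(\mu^*)^{\log\alpha(n)}$, which leaves the policy unchanged. By (5) and Lemma 2.2, $(\hat\mu_j(n)-\mu_j)\log\alpha(n)\to0$. Thus
$$
w_j(n)\sim T(n)^{\log(\mu^*/\mu_j)}\,x_j(n)^\beta,
$$
and Lemma 4.1 applies.

The weights are bounded and those outside $D$ tend to zero, so $Z(1-\pi_D)\to0$. The self-loops and the inequality $2\beta\le1$ give
$$
Z\pi_D\ge\sum_{i\in D}w_i^2\sim\sum_{i\in D}x_i^{2\beta}\ge x_D.
$$
Hence $\pi_D\ge x_D/(x_D+o(1))$. By Lemma 4.1, (9) holds with $\rho=0$, and Lemma 4.2 completes the proof. ∎

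The range of $\beta$ cannot be enlarged, as we show in Appendix II.

**Proposition 4.4.** *For every $\beta>1/2$ there are rewards on the path with three nodes such that, under (3) and any schedules satisfying (4), $\mathbb P(x_D(n)\to0)>0$.*

## V. The unconstrained case

On the complete graph the original weights can be kept, provided annealing stops at $\alpha=1$. At that value the weight of an object is proportional to its accumulated reward. This is the Erev–Roth rule, whose convergence was studied by Beggs [13]. The following is a variant with exploration and a varying exponent.

**Theorem 5.1.** *Let the graph be complete and $\varepsilon(n)$ be as before. Use the weights (2) with a deterministic sequence $\alpha(n)\in(0,1]$ tending to $1$. Then $x_D(n)\to1$ a.s.*

*Proof:* Assume $D\ne\mathcal V$ and put $\rho=\max_{j\notin D}\mu_j/\mu^*<1$. Divide the weights by $(\mu^*)^{\alpha(n)}$. On $[0,1]$ we have $t^{\alpha(n)}\ge t$, and $t^{\alpha(n)}\to t$ uniformly. By Lemma 2.2,
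$$
\sum_{i\in D}w_i\ge(1-o(1))x_D,\qquad\sum_{j\notin D}w_j\le\rho(1-x_D)+o(1).
$$
Hence
$$
\mathbb P(\xi(n+1)\in D\mid\mathcal F_n)\ge\frac{x_D(n)}{x_D(n)+\rho(1-x_D(n))+o(1)}.
$$
Sum over $B_k$. The sequence $x_D$ is steady, and the error in (7) is $o(L_ky_k)$ by Lemma 2.2. This gives (9), and Lemma 4.2 applies. ∎

## Appendix I

**Proof of (5):** By (4), both $\sum b(k)$ and $\sum c(k)$ diverge, and
$$
-\log\varepsilon(n)\sim\sum_{k<n}c(k)=o(\log n),\qquad-\log T(n)\sim\sum_{k<n}b(k)=o(-\log\varepsilon(n)).
$$
Also $\sum_{n\le k<2n}b(k)\to0$. These facts give every assertion except the one about sums. For that one, $nb(n)\to0$ and $nc(n)\to0$ imply
$$
(n+1)u(n+1)^r-n\,u(n)^r\sim u(n)^r.
$$
Sum this relation, noting that $\sum u(n)^r=\infty$. ∎

**Proof of Lemma 2.2:** Let $j\in\mathcal N(i)$. Each visit to $i$ before time $n$ is followed by $j$ with conditional probability at least $\varepsilon(n)/m$. By Lemma 2.1,
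$$
1+S_j(n)=\Omega\big(\varepsilon(n)(1+S_i(n))\big).
$$
Iterating along shortest paths gives $1+S_j(n)=\Omega(\varepsilon(n)^{d(i,j)}(1+S_i(n)))$ for all $i,j$. Some $i$ has $S_i(n)\ge n/m$, so $S_j(n)\ge n^{1-o(1)}$ for every $j$. The added ones can now be dropped, which proves the first two claims.

The martingale $\sum_{k=1}^nk^{-2/3}\,\mathbb I\{\xi(k)=j\}\zeta_j(k)$ is bounded in $L^2$, so it converges a.s. By Kronecker's lemma, $\sum_{k=1}^n\mathbb I\{\xi(k)=j\}\zeta_j(k)=o(n^{2/3})$. Dividing by $S_j(n)$ proves the third claim. ∎

## Appendix II

**Proof of Proposition 4.4:** Take the path $1-2-3$ with self-loops. Let $\mu=(1,e^{-1},e^\delta)$ with $0<\delta<\beta-1/2$, so that $D=\{3\}$. By Lemma 2.2, whichever policy drives the walk, the expressions (3) satisfy
$$
w_1\sim x_1^\beta,\qquad w_2\sim Tx_2^\beta,\qquad w_3\sim T^{-\delta}x_3^\beta.
$$
By Lemma 3.1, it suffices to find a policy $q'$ under which, a.s., $x_1\to1$ and eventually $q_n=q'_n$.

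*Case $\beta\ge1$.* Define $q'$ as in Theorem 3.3, with $v=1$. By (5) and (6),
$$
w_1\to1,\qquad w_2=\Theta(T\varepsilon^\beta)=o(\varepsilon),\qquad w_3/w_2=O(T^{-1-\delta}\varepsilon^\beta)\to0.
$$
So $q_n$ eventually points to $1$, and then it equals $q_n'$.

*Case $1/2<\beta<1$.* Let $q'$ have the weights $w'$ obtained from (3) by replacing $x_1$ with $\max(x_1,1/2)$ and $x_3$ with $\min(x_3,T)$. With $\theta=\beta-\delta\in(1/2,1)$,
$$
w'_1=\Theta(1),\qquad w'_2=O(T),\qquad w'_3=O(T^\theta).
$$
These weights are steady, and $\min(x_3,T)\ge Tx_3$ once $T\le1$. So Lemma 4.1 applies with $C=1$.

Here $\pi_1\to1$ and $\pi_3=O(w_3'(w_2'+w_3'))=O(T^{2\theta})$. Summing over blocks and using (5) gives $x_1\to1$ and $x_3=O(T^{2\theta})=o(T)$. Both replacements are therefore eventually inactive. ∎

## Appendix III

We give an instance satisfying all the hypotheses of [1], and check its failure independently of Section III. Take the complete graph on two nodes, $\mu=(2,1)$, no noise, and
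$$
\varepsilon(n)=\frac1{\log(n+16)},\qquad\alpha(n)=2\log\log(n+16)>2.
$$
Then $c(n)\sim1/(n\log n)$ and $b(n)\sim1/(n\log n\log\log n)$. Both decrease, since $1/\varepsilon$ and $\alpha$ are positive, increasing and concave. Thus (4) holds. So do the remaining conditions of [1], namely $\sum\varepsilon(n)^m=\infty$, $\sum\varepsilon(n)/(n+1)=\infty$ and $\sqrt n\,\varepsilon(n)\to\infty$.

For $u=x_1$, the o.d.e. of [1] is
$$
\dot u=\frac{(2u)^\alpha}{(2u)^\alpha+(1-u)^\alpha}-u.
$$
For $\alpha>1$ its equilibria are $0$, $1$ and one interior point. The derivatives of the right side at these points are $-1$, $-1$ and $\alpha-1$. The equilibria are thus isolated and hyperbolic, and transversality is then automatic in one dimension. This verifies (A2) of [1], with hyperbolicity understood as usual for the vector field of the o.d.e.

Now take $N$ with $\varepsilon(N)\le1/20$. With positive probability the first $N$ choices are all $2$. For $n\ge N$, while $x_1(n)\le1/10$, node $1$ is chosen with conditional probability at most
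$$
(2/9)^2+1/40<3/40.
$$
Until $x_1$ exceeds $1/10$, the indicators of these choices can therefore be dominated by independent Bernoulli variables of mean $3/40$. For large $N$, the strong law shows that with positive probability the sum of the first $t$ of these variables is at most $(N+t)/10$ for every $t$. Hence, with positive probability, the best node has frequency at most $1/10$ at all times $n\ge1$.
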